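# Broken Batches: The Information Left When Pairings Are Lost

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much information about a joint distribution survives when $M$ independent pairs $(X_i,Y_i)$ are observed as two unordered lists. The question goes back to DeGroot and Goel (1980), and it underlies learning from sentence-aligned text, label proportions and untracked particles. Earlier sharp answers concern testing against independence.

We give an explicit formula that matches, up to constant factors, the squared Hellinger distance between the batches of two joint distributions, for every $M$ and in every dimension. The only assumption is that under one of the two distributions a constant fraction of the pairs is unrelated. A spectral gap cannot replace this assumption.

We then obtain three further results. The first is a necessary and sufficient condition for one large batch to separate two such distributions. The second is the minimax rate for learning a smooth transition density, jointly in the number of batches, the batch size and the noise scale. The third is the exact limit of the Fisher information, including in the normal model of DeGroot and Goel.

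## 1 Introduction to Broken Batches

Much of the data that links two modalities is paired only coarsely. A parallel corpus aligns sentences but not words. A bag of examples may come with its label counts but no individual labels. Two frames of a video show the same particles, but not which one went where. In each case we wish to learn how $Y$ depends on $X$ without seeing a single pair.

The likelihood of such data is a sum over $M!$ matchings, which makes two candidate distributions hard to compare. As a result, a basic question has lacked a general answer:

> *How many intact pairs is one batch of $M$ broken pairs worth?*

### 1.1 Central Theme: A Batch Is Worth $\min\{M,k\}$ Pairs

Let $k$ be the ratio of the joint density to the product of its marginals. Our central result is that **a batch is worth $\min\{M,k\}$ intact pairs for learning the dependence in a region where this ratio is $k$.**

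**Takeaways.**

- If $k$ is bounded above and below, then a batch of any size is worth a constant number of pairs.
- Larger batches help until $M$ reaches $k$, and then stop helping.
- Averaging over all $M^2$ cross pairs attains these bounds, so no matching has to be computed.

Section 2 proves the general formula and the threshold for a single batch. Section 3 derives minimax rates. Section 4 computes the limiting Fisher information.

### 1.2 Broken Batches: Definition and Examples

Let $P$ be a distribution on a product $\mathcal X\times\mathcal Y$ of standard Borel spaces, with marginals $P_X$ and $P_Y$.

**Definition 1.1.** Draw $M$ independent pairs from $P$, and shuffle the $X$'s and the $Y$'s by two independent uniform permutations. The result is a **broken batch**, and its law is denoted by $P^{[M]}$.

| Application | $X$ | $Y$ | One batch |
|---|---|---|---|
| Word alignment | Source word | Target word | A sentence pair |
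| Label proportions | Features | Label | A bag |
| Particle tracking | Position before | Position after | Two frames |

**Definition 1.2.** For $\gamma\in(0,1]$, we call $P$ **$\gamma$-diffuse** if $P\ge\gamma\,P_X\otimes P_Y$.

Any distribution becomes $\gamma$-diffuse once each $Y$ is replaced by an independent copy with probability $\gamma$. The condition thus says that some points have no true partner. It requires neither a density nor an upper bound on $k$.

**Notation.** We write $Pf=\int f\,dP$, and $\|f\|_P$ for the $L^2(P)$ norm. Given a product distribution $\Pi$, let
$$f_X(x)=\int f(x,y)\,d\Pi_Y(y),\qquad f_Y(y)=\int f(x,y)\,d\Pi_X(x),\qquad f^\circ=f-f_X-f_Y+\Pi f .$$
For distributions with densities $p,q$, let
$$H^2=\int(\sqrt p-\sqrt q)^2,\qquad \Delta=\int\frac{(p-q)^2}{p+q},\qquad \chi^2(P\|Q)=\int\frac{(p-q)^2}{q}.$$
These satisfy $H^2\le\Delta\le2H^2$ and $H^2\le\chi^2$, and none increases under a Markov kernel. Both $1-H^2/2$ and $1+\chi^2$ multiply over independent samples. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

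### 1.3 Prior Work

The model is due to DeGroot, Feder and Goel [6]. DeGroot and Goel [7] asked how much information a broken normal sample holds about its correlation, and computed the Fisher information at correlation zero. Chan and Loh [5] approximated the likelihood by a product of normal likelihoods.

Bai and Hsing [1] proved that one batch cannot consistently separate two laws with equal marginals, if both have a square-integrable density ratio and maximal correlation below one. For testing against independence, Jiao, Wu and Xu [10] proved the conjectured converse and extended it to high-dimensional models. These results do not assume diffuseness. However, they compare each law with independence, whereas estimation requires a bound that vanishes as two dependent laws approach each other.

A second line of work learns from many batches. Beier et al. [3] proved consistency of a nonparametric estimator of the transfer operator. Bi, Schmitzer and Stier [4] proved a parametric upper bound that is uniform in $M$. To our knowledge, no two-sided bound between dependent laws and no minimax rate in this model were known.

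Our proofs use three existing ideas. The second moment of the likelihood ratio at independence is computed from singular values in [1, 10]; see also [8]. Splitting off a common mixture component is Doeblin's device, applied to shuffled data in [2]. Our variance computations use Hoeffding's decomposition [9]. The main new step is to place the whole difference of the two laws inside the split-off component, as a *signed* density.

## 2 The Distance Between Two Broken Batches

This section states the main theorem, presents its two tools, and applies it to a single large batch.

Given $P$ and $Q$, let $\mu=(P_X+Q_X)/2$ and $\nu=(P_Y+Q_Y)/2$. Let $p,q,\pi$ be the densities of $P,Q,\mu\otimes\nu$ with respect to their sum.

**Definition 2.1.** The **batch discrepancy** is $D_M(P,Q)=A+J$, where
$$A=M\Delta(P_X,Q_X)+M\Delta(P_Y,Q_Y),\qquad J=\int\frac{(p-q)^2}{\pi+(p+q)/M}.$$

**Theorem 2.2** (Proof in Appendices A.1 and A.2). *Let $M\ge1$.*

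*(i) For all $P$ and $Q$, we have $H^2(P^{[M]},Q^{[M]})\gtrsim\min\{1,D_M(P,Q)\}$.*

*(ii) If $Q$ is $\gamma$-diffuse, then for all $P$ we have $H^2(P^{[M]},Q^{[M]})\lesssim\gamma^{-2}D_M(P,Q)$.*

To read the formula, suppose the marginals agree and let $\bar k=(p+q)/\pi$. Then
$$D_M\asymp\int\frac{(p-q)^2}{p+q}\,\min\{M,\bar k\}.$$
Without the last factor, this is the distance between single intact pairs. In particular, if $Q$ is diffuse and $\bar k$ is bounded, then $H^2(P^{[M]},Q^{[M]})$ is comparable to $H^2(P,Q)$ uniformly in $M$.

**Remark 2.3.** The factor $\gamma^{-2}$ is optimal. Let $X,Y$ be uniform signs with correlation $1-\gamma$ under $Q$ and $1-\gamma-t$ under $P$, where $0<t\le\gamma\le1/2$. Then $D_M\le t^2$. The statistic $M^{-1/2}(\sum X_i-\sum Y_i)$ tends to $N(0,2\gamma)$ and $N(0,2\gamma+2t)$ respectively. By weak lower semicontinuity, $\liminf_M H^2(P^{[M]},Q^{[M]})\gtrsim t^2/\gamma^2$.

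### 2.1 Spectral Properties of a Broken Batch

The following lemma is the source of the upper bound.

**Lemma 2.4.** *Let $\Pi_1,\dots,\Pi_B$ be product distributions, and let $P,Q$ be distributions such that, for some $w_b>0$,*
$$Q\ge\sum_b w_b\Pi_b,\qquad P=Q+\sum_b w_bh_b\Pi_b .$$
*Suppose $\Pi_bh_b=0$, $\|h_b\|\le1/2$ and $\|(h_b)_X\|,\|(h_b)_Y\|\le\alpha$, all relative to $\Pi_b$. Then*
$$1+\chi^2(P^{[M]}\|Q^{[M]})\le\exp\Big(4M\alpha^2+2\sum_b\|h_b\|^2\Big).$$

**Proof.** Write $Q=w_0R+\sum_bw_b\Pi_b$ for a distribution $R$. Then $P=w_0R+\sum_bw_b(1+h_b)\Pi_b$, where each $(1+h_b)\Pi_b$ has mass one but may be signed.

Expand $P^{\otimes M}$ and $Q^{\otimes M}$ by the numbers $m_0,\dots,m_B$ of pairs from each component. The multinomial weights are the same in both expansions. Shuffling inside each group before the global shuffle changes nothing. After this inner shuffle, group $b\ge1$ has law $\Pi_b^{\otimes m_b}$ under $Q$. Under $P$, it has the signed relative density
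$$L_b=\frac1{m_b!}\sum_{\tau\in S_{m_b}}\prod_{i=1}^{m_b}\big(1+h_b(x_i,y_{\tau(i)})\big).$$
Hence $dP^{[M]}/dQ^{[M]}$ is the conditional expectation, under $Q$, of $\prod_bL_b$ given the batch. Jensen's inequality gives $1+\chi^2\le\mathbb E_{(m_b)}\prod_b\|L_b\|^2$.

Fix $b$ and drop the subscript. Let $K$ be the integral operator with kernel $1+h$, and let $\lambda_0\ge\lambda_1\ge\cdots$ be its singular values. The function $L$ is the kernel of $K^{\otimes m}$ composed with the projection onto symmetric tensors. Therefore
$$\|L\|^2=\sum_{i_1\le\dots\le i_m}\lambda_{i_1}^2\cdots\lambda_{i_m}^2 .$$
We have $\lambda_0\ge\langle1,K1\rangle=1$ and $\sum_i\lambda_i^2=1+\|h\|^2$, so $\sum_{i\ge1}\lambda_i^2\le\|h\|^2$.

Split both function spaces into constants and mean-zero functions. The four blocks of $K$ have norms at most the entries of $\begin{pmatrix}1&\alpha\\ \alpha&1/2\end{pmatrix}$, so $\lambda_0\le1+2\alpha^2$. Thus
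$$\|L\|^2\le\lambda_0^{2m}\sum_{j\ge0}\|h\|^{2j}\le\exp(4m\alpha^2+2\|h\|^2).$$
Multiply over $b$ and use $\sum_bm_b\le M$. ∎

### 2.2 The All-Pairs Statistic

The lower bound is attained by $U_f=\frac1M\sum_{i,j}f(X_i,Y_j)$, which can be computed without the pairing.

**Lemma 2.5.** *Let $f$ be bounded and $\Pi=P_X\otimes P_Y$. Then $\mathbb E_PU_f=Pf+(M-1)\Pi f$, and*
$$\mathrm{Var}_P\,U_f\lesssim\|f\|_\Pi^2+\frac{\|f\|_P^2}{M}+M\,\mathrm{Var}\,f_X(X)+M\,\mathrm{Var}\,f_Y(Y).$$

**Proof.** Index the points by their true pairing. Then
$$U_f=\frac1M\sum_if(X_i,Y_i)+\frac1M\sum_{i\ne j}f^\circ(X_i,Y_j)+\frac{M-1}M\sum_i\big(f_X(X_i)+f_Y(Y_i)\big)-(M-1)\Pi f .$$
The first and third sums have independent terms. The terms of the second sum are centered. Those indexed by $(i,j)$ and $(i',j')$ are uncorrelated unless $\{i,j\}=\{i',j'\}$, because an index that appears only once can be integrated out. So the second part has variance at most $2\|f\|_\Pi^2$. ∎

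### 2.3 The Threshold for a Single Batch

A sequence of tests is **consistent** if both error probabilities tend to zero as $M\to\infty$.

**Theorem 2.6** (Proof in Appendix A.3). *Fix $\gamma>0$, and let $P_M,Q_M$ be $\gamma$-diffuse distributions on spaces that may vary with $M$. A consistent test from one broken batch of size $M$ exists if and only if $D_M(P_M,Q_M)\to\infty$.*

*In particular, two fixed diffuse laws admit no consistent test exactly when they have the same marginals and $P-Q$ has a square-integrable density with respect to $P_X\otimes P_Y$.*

Only the difference has to be square-integrable, and each law may even have a singular part.

One might expect a spectral gap to suffice in place of diffuseness, as it does against independence. The next example shows that it does not.

**Example 2.7.** Let $\mathcal X=\mathcal Y=\{0,1,2,\dots\}$ and $w_c=1/(8c^2)$. Let $Q(c,c)=Q(0,c)=w_c$ for $c\ge1$, with the remaining mass at $(0,0)$. For $t\in(0,1]$, let
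$$P=Q+t\sum_{c\ge1}c^{-2/3}w_c\big(\delta_{(c,0)}+\delta_{(0,c)}-\delta_{(c,c)}-\delta_{(0,0)}\big).$$
The marginals agree, and $D_M\lesssim t^2\sum_cc^{-4/3}\lesssim t^2$ for all $M$.

Under both laws $\Pr(X=0\mid Y)\ge1/2$. By Cauchy–Schwarz, $\mathbb E\,\mathrm{Var}(f(X)\mid Y)\ge\frac12\mathbb E(f(X)-f(0))^2\ge\frac12\mathrm{Var}f(X)$. So both maximal correlations are at most $1/\sqrt2$.

Now consider the event that some $c\ge1$ occurs among the $X$'s but not among the $Y$'s. It is impossible under $Q$. Under $P$, the set $\{(c,0):c\ge M^{0.55}\}$ has mass of order $tM^{-11/12}$, so it is hit with probability tending to one. Given the first hit $(c,0)$, the probability that some pair has $Y=c$ is at most $4Mw_c\to0$. Hence a consistent test exists for every $t>0$.

## 3 Minimax Rates for Learning from Many Batches

This section applies the two tools to the particle-tracking problem. No diffuseness is assumed, and constants may depend on $\beta$ and $d$.

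Fix $\beta>0$ and a known scale $\sigma\in(0,1]$. Let $(X,Z)$ have an unknown density $g$ on $[0,1)^{2d}$, and let
$$Y=X+\sigma Z \pmod 1 .$$
Let $(e_\xi)_{\xi\in\mathbb Z^{2d}}$ be the real trigonometric orthonormal basis. Let $\mathcal G$ be the set of densities with $g\le2$ and $\sum_\xi|\xi|^{2\beta}\langle g,e_\xi\rangle^2\le1$. We observe $N$ independent broken batches of size $M$. The marginals are unknown.

**Theorem 3.1** (Lower bound in Appendix B). *Uniformly in $N\ge2$, $M\ge1$ and $\sigma\in(0,1]$,*
$$\inf_{\hat g}\sup_{g\in\mathcal G}\mathbb E\|\hat g-g\|_2^2\asymp n^{-\beta/(\beta+d)},\qquad\text{where } n=N\min\{M,\sigma^{-d}\}.$$

**Proof of the upper bound.** Let $P$ be the law of $(X,Y)$ and $\Pi=P_X\otimes P_Y$. Fix $\xi$. Let $f(x,y)=e_\xi(x,z)$ if $y=x+\sigma z$ with $z\in[0,1)^d$, and $f(x,y)=0$ otherwise. Then $Pf=\langle g,e_\xi\rangle$ and $\|f\|_P^2\le2$. Both marginal densities are at most $2$, so $\|f\|_\Pi^2\le4\sigma^d$.

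Take two batches. Let $U^{ab}$ be the all-pairs statistic formed from the $X$'s of batch $a$ and the $Y$'s of batch $b$. Put
$$\hat\theta=\tfrac12\big(U^{11}+U^{22}-U^{12}-U^{21}\big)+U^{12}/M .$$
Since $\mathbb EU^{12}=M\,\Pi f$, Lemma 2.5 gives $\mathbb E\hat\theta=Pf$.

The bracket is unchanged when $f$ is replaced by $f^\circ$. After this replacement, $U^{12}$ and $U^{21}$ have variance $\|f^\circ\|_\Pi^2$. Lemma 2.5 applies to $U^{11}$ and $U^{22}$ with zero marginal terms, and $\|f^\circ\|_P\le\|f\|_P+3\|f\|_\Pi$. The last term of $\hat\theta$ has second moment at most $\|f\|_\Pi^2$ by Jensen's inequality. Hence $\mathrm{Var}\,\hat\theta\lesssim\sigma^d+1/M$.

Averaging over $\lfloor N/2\rfloor$ disjoint couples of batches gives variance $\lesssim1/n$. Estimate the coefficients with $|\xi|\le R$ in this way and set the rest to zero. The risk is $\lesssim R^{2d}/n+R^{-2\beta}$. Choose $R=n^{1/(2\beta+2d)}$. ∎

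**Remark 3.2.** For $\sigma=1$, the model is a Sobolev class of joint densities on the torus. The rate is then $N^{-\beta/(\beta+d)}$ for every $M$, the same as for $N$ intact pairs. For small $\sigma$, losing the pairing costs only a constant factor until $M$ reaches $\sigma^{-d}$. Beyond that size, extra points do not improve the rate.

## 4 The Fisher Information of a Large Batch

The previous results hold up to constants. This section finds the exact constant in parametric models.

Let $(P_\theta)_{\theta\in\mathbb R}$ be differentiable in quadratic mean, with marginals that do not depend on $\theta$. Fix $P=P_\theta$ and $\Pi=P_X\otimes P_Y$. The score $\ell$ satisfies $\mathbb E[\ell\mid X]=\mathbb E[\ell\mid Y]=0$.

Write $Z_i=(X_i,Y_i)$. Let $\mathcal B$ be the $\sigma$-field of events invariant under separate permutations of the $X$'s and the $Y$'s. The Fisher information of a broken batch is
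$$I_M=\mathbb E\Big(\mathbb E\Big[\sum_i\ell(Z_i)\,\Big|\,\mathcal B\Big]\Big)^2 .$$

Assume that $k=dP/d\Pi$ exists and is positive, that $\dot k:=\ell k\in L^2(\Pi)$, and that the operator $v\mapsto\mathbb E[v(Y)\mid X]$ is compact. Its singular value decomposition (see [11] or [13, Section 1.3]) gives orthonormal bases $(u_i)$ and $(v_i)$ of the mean-zero functions, with
$$\mathbb E[u_i(X)v_j(Y)]=s_i\mathbf 1\{i=j\}.$$
If necessary, pad one basis with zero functions. Since $k>0$, we have $s_i<1$. Let $\dot k_{ij}=\langle\dot k,u_i\otimes v_j\rangle_\Pi$.

**Theorem 4.1** (Proof in Appendix C). *Suppose that $P$ is diffuse, or that the family is the standard bivariate normal parametrized by its correlation. Then*
$$\lim_{M\to\infty}I_M=\sum_{i,j}\frac{\dot k_{ij}^2+s_is_j\,\dot k_{ij}\dot k_{ji}}{(1-s_i^2)(1-s_j^2)} .$$

**Corollary 4.2.** *For the bivariate normal with correlation $\rho\in(-1,1)$,*
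$$\lim_{M\to\infty}I_M(\rho)=\sum_{j\ge1}\frac{j^2\rho^{2j-2}(1+\rho^{2j})}{(1-\rho^{2j})^2}.$$

**Proof.** By Mehler's formula, $k=\sum_{j\ge0}\rho^j\,\mathrm{He}_j\otimes \mathrm{He}_j$ for the normalized Hermite polynomials. So $s_j=|\rho|^j$ and $|\dot k_{ij}|=j|\rho|^{j-1}\mathbf 1\{i=j\}$. ∎

The first term is the information in one intact pair. The series is the value suggested by the Gaussian approximations in [1, 5]. The theorem shows that the exact information converges to it.

## 5 Conclusion

The main results are as follows.

1. The discrepancy $D_M$ determines the Hellinger distance between broken batches, up to constants, whenever one of the two laws is diffuse.
2. One batch separates two diffuse laws consistently exactly when $D_M\to\infty$.
3. For smooth transitions at scale $\sigma$, the effective sample size is $N\min\{M,\sigma^{-d}\}$.
4. The Fisher information converges to an explicit spectral sum.

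Two problems remain open.

**Laws that are not diffuse.** Theorem 2.2(i) holds for all laws, but Example 2.7 shows that forbidden pairs can carry information that $D_M$ misses. We do not have a two-sided formula that covers this effect.

**Efficient estimation.** Theorem 4.1 gives the limiting Cramér–Rao bound. We have not constructed an estimator that attains it as $N$ and $M$ grow together.

## Appendix A. Proofs for Section 2

Write $D=D_M(P,Q)=A+J$. Define $a,b$ by $dP_X=(1+a)\,d\mu$ and $dP_Y=(1+b)\,d\nu$. Then $dQ_X=(1-a)\,d\mu$ and $dQ_Y=(1-b)\,d\nu$. Both functions have mean zero and are bounded by $1$, and
$$A=2M(\|a\|_\mu^2+\|b\|_\nu^2).$$

### A.1 Proof of Theorem 2.2(i)

Let $f=(p-q)/(\pi+(p+q)/M)$. Then $|f|\le M$, and
$$Pf-Qf=J,\qquad \|f\|_{\mu\otimes\nu}^2+\frac{\|f\|_P^2+\|f\|_Q^2}{M}=J .$$
Let $g=f^\circ$, taken relative to $\mu\otimes\nu$. The integrals of $g$ under $P_X\otimes P_Y$ and $Q_X\otimes Q_Y$ both equal $\langle g,a\otimes b\rangle_{\mu\otimes\nu}$. Lemma 2.5 therefore gives
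$$\mathbb E_PU_g-\mathbb E_QU_g=J-2\langle f_X,a\rangle_\mu-2\langle f_Y,b\rangle_\nu\ge J-\sqrt{2JA}. \tag{1}$$
The last step uses Cauchy–Schwarz and $\mathrm{Var}_\mu f_X+\mathrm{Var}_\nu f_Y\le J$.

Since $P_X\le2\mu$ and $P_Y\le2\nu$, we have $\|g\|^2_{P_X\otimes P_Y}\le4J$ and $\|g\|_P^2\lesssim MJ$. The function $\int g(\cdot,y)\,dP_Y=\int g(\cdot,y)b(y)\,d\nu$ has squared $L^2(P_X)$ norm at most $2J\|b\|_\nu^2$. The analogous bounds hold for the other coordinate and for $Q$. By Lemma 2.5,
$$V:=\mathrm{Var}_PU_g+\mathrm{Var}_QU_g\lesssim J(1+A). \tag{2}$$

Suppose first that $A\ge\min\{1,J/8\}$. Each list is an i.i.d. sample from a marginal, so $H^2(P^{[M]},Q^{[M]})\gtrsim\min\{1,A\}\gtrsim\min\{1,D\}$.

Otherwise, the mean difference $\delta$ in (1) is at least $J/2$, and $V\lesssim J$. Center $U_g$ at the midpoint of its two means. Cauchy–Schwarz gives
$$\delta^2\le\Delta(P^{[M]},Q^{[M]})\,(V+\delta^2/2).$$
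Hence $H^2(P^{[M]},Q^{[M]})\gtrsim\min\{1,J\}\gtrsim\min\{1,D\}$. ∎

### A.2 Proof of Theorem 2.2(ii)

We split $P-Q$ into two parts. One is small even if the pairing is revealed, and the other is covered by Lemma 2.4.

**Lemma A.1.** *There is an absolute $c_0>0$ with the following property. Let $Q$ be $\gamma$-diffuse and $D\le c_0\gamma^2M$. Then there are distributions $P',Q'$, a product distribution $\Pi$, a weight $w>0$ and a function $h$ with $\Pi h=0$, such that:*

*(a) $Q'\ge w\Pi$, $P'=Q'+wh\Pi$, and $\|h\|_\Pi^2+M\|h_X\|_\Pi^2+M\|h_Y\|_\Pi^2\lesssim D/\gamma^2$.*

*(b) $\chi^2(Q'\|Q)\lesssim D/(\gamma M)$ and $H^2(P',P)\lesssim D/M$.*

*(c) If $P$ is also $\gamma$-diffuse, then $P'\ge w\Pi$ and $\chi^2(P'\|P)\lesssim D/M$.*

**Proof.** *The product measure.* Let $G=\{|a|\le1/2\}$ and $G'=\{|b|\le1/2\}$. By Markov's inequality,
$$\mu(G^c)+\nu(G'^c)\le2A/M\le1/2 .$$
Let $\Pi$ be $\mu\otimes\nu$ conditioned on $G\times G'$, with density $\pi'$. On this rectangle, $\pi\le\pi'\le2\pi$ and $(1-a)(1-b)\ge1/4$. So $q\ge\gamma'\pi'$, where $\gamma'=\gamma/8$. If $P$ is $\gamma$-diffuse, then likewise $p\ge\gamma'\pi'$.

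*The split.* Let $S=(G\times G')\cap\{p+q\le M\pi\}$, and define
$$\eta=\mathbf 1_S\,\frac{p-q}{\pi'},\qquad m=\Pi\eta,\qquad\kappa=\int_{S^c}\frac{(p-q)^2}{p+q}.$$
On $S$, the denominator in $J$ is at most $2\pi$, so $\|\eta\|_\Pi^2\le2J$. The set $\{p+q>M\pi\}$ contributes at most $2J/M$ to $\kappa$. The complement of $G\times G'$ contributes at most its $(P+Q)$-mass, which is at most $4A/M$. Thus $\kappa\le4D/M$.

For any bounded $t(x)$ supported on $G$, Cauchy–Schwarz gives
$$|\Pi(t\eta)|=\Big|\int t\,d(P_X-Q_X)-\int_{S^c}t\,(p-q)\Big|\le\big(\sqrt{\Delta(P_X,Q_X)}+\sqrt\kappa\big)\sqrt2\,\|t\|_\Pi .$$
Hence $\|\eta_X\|_\Pi\le5\sqrt{D/M}$. The same bound holds for $\|\eta_Y\|_\Pi$ and for $|m|$. If $c_0$ is small, then $|m|\le\gamma'/2$.

*The two distributions.* Let $r=q$ on $S$, and $r=\max\{\min(p,q),\gamma'\pi'\}$ on $S^c$. Then $r\ge\gamma'\pi'$ and $\min(p,q)\le r\le q$ everywhere. Set
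$$\tilde p=r+\eta\pi',\qquad\tilde q=r+m\pi' .$$
Here $\tilde p=p$ on $S$ and $\tilde p=r$ on $S^c$, while $\tilde q\ge\gamma'\pi'/2$. Both are nonnegative and have the same mass $z>0$. Let $P',Q'$ have densities $\tilde p/z,\tilde q/z$. Then (a) holds with $w=\gamma'/(2z)$ and $h=2(\eta-m)/\gamma'$.

For (b), $\tilde p$ lies between $p$ and $q$, so $\|\sqrt{\tilde p}-\sqrt p\|_2^2\le\kappa$. Normalizing $\sqrt{\tilde p}$ at most doubles this distance, which gives $H^2(P',P)\le4\kappa$. Next,
$$\epsilon:=\int\frac{(\tilde q-q)^2}{q}\le2\int_{S^c}\frac{(q-p)_+^2}{q}+\frac{2m^2}{\gamma'}\le4\kappa+\frac{2m^2}{\gamma'}\lesssim\frac{D}{\gamma M}.$$
For small $c_0$ we have $|z-1|\le\sqrt\epsilon\le1/2$. Therefore $\chi^2(Q'\|Q)=z^{-2}\mathrm{Var}_Q(\tilde q/q)\le4\epsilon$.

For (c), we have $r=\min(p,q)$ on $S^c$. So $\tilde p\ge\gamma'\pi'$ and $\int(\tilde p-p)^2/p\le2\kappa$, which gives $\chi^2(P'\|P)\le8\kappa$. ∎

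We now prove Theorem 2.2(ii). Since $H^2\le2$, we may assume that $D/\gamma^2$ is below a small absolute constant. Then Lemma A.1 applies and $\|h\|_\Pi\le1/2$. By Lemma 2.4 and (a),
$$H^2(P'^{[M]},Q'^{[M]})\lesssim D/\gamma^2 .$$
By (b), tensorization and data processing,
$$H^2(P^{[M]},P'^{[M]})\lesssim D,\qquad H^2(Q'^{[M]},Q^{[M]})\lesssim D/\gamma .$$
The triangle inequality for $H$ completes the proof. ∎

### A.3 Proof of Theorem 2.6

Suppose $D\to\infty$. Along the indices with $A\ge\sqrt D$, the likelihood ratio test on the more informative list is consistent. Along the other indices, (1) is $(1-o(1))J$ and (2) is $o(J^2)$. Thresholding $U_g$ is then consistent by Chebyshev's inequality.

Conversely, suppose $D$ is bounded along a subsequence, and apply Lemma A.1 there for large $M$. Fix an integer $n$ with $\|h\|_\Pi/n\le1/2$ throughout. Let $R_j=Q'+(j/n)wh\Pi$ for $0\le j\le n$.

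Each $R_j$ is a mixture of $P'$ and $Q'$, so $R_j\ge w\Pi$. By Lemma 2.4, $\chi^2(R_{j+1}^{[M]}\|R_j^{[M]})$ is bounded in $M$. By (b), (c) and tensorization, so are $\chi^2(Q'^{[M]}\|Q^{[M]})$ and $\chi^2(P'^{[M]}\|P^{[M]})$.

For any laws $\mathbb P,\mathbb Q$ and any event $E$, we have $\mathbb P(E)^2\le(1+\chi^2(\mathbb P\|\mathbb Q))\,\mathbb Q(E)$. A consistent test gives events with $Q^{[M]}(E_M)\to0$ and $P^{[M]}(E_M^c)\to0$. The first limit passes along the chain $Q,R_0,\dots,R_n$ to give $P'^{[M]}(E_M)\to0$. The second gives $P'^{[M]}(E_M^c)\to0$. This is a contradiction.

For fixed laws, $A$ is bounded exactly when the marginals agree. By monotone convergence, $J$ increases to $\int(p-q)^2/\pi$. This proves the last statement. ∎

## Appendix B. Proof of the Lower Bound in Theorem 3.1

We use Assouad's lemma [12, Theorem 2.12] in the following form. Suppose that laws indexed by $\omega\in\{0,1\}^m$ satisfy $H^2\le1$ for neighboring indices. Then every estimator of $\omega$ has worst-case expected Hamming error at least $m/16$.

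**The hypotheses.** Let $\mathcal D=(\partial_{z_1}-\sigma\partial_{x_1})\partial_{z_1}$. For smooth $\Phi(x,z)$,
$$(\mathcal D\Phi)\Big(x,\frac{y-x}\sigma\Big)=-\sigma^2\,\partial_{x_1}\partial_{y_1}\Big[\Phi\Big(x,\frac{y-x}\sigma\Big)\Big]. \tag{3}$$
Fix a nonzero smooth $\zeta$ with compact support in $(0,1)^{2d}$. The Fourier transform shows that $\mathcal D\zeta\ne0$. By compactness, $\|\mathcal D\zeta\|_2\asymp1$ uniformly in $\sigma\in[0,1]$.

Let $1/t=3\lceil n^{1/(2\beta+2d)}\rceil$ and $\varepsilon=ct^\beta$, for a small constant $c$. Tile $[0,1]^d\times[\frac13,\frac23]^d$ by $m\asymp t^{-2d}$ cubes of side $t$, with lower corners $c_j$. Define
$$\zeta_j=\varepsilon t^2\zeta\big((\cdot-c_j)/t\big),\qquad\psi_j=\mathcal D\zeta_j,\qquad g_\omega=1+\sum_j\omega_j\psi_j .$$
The $\psi_j$ have disjoint supports and mean zero, and $\|\psi_j\|_2^2\asymp\varepsilon^2t^{2d}$.

The derivatives of $g_\omega-1$ of order $r$ are $O(\varepsilon t^{-r})$. Interpolating between $r=0$ and $r=\lceil\beta\rceil$, its Sobolev seminorm of order $\beta$ is $O(c)$. For small $c$, therefore, $g_\omega\in\mathcal G$ and $g_\omega\ge1/2$.

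**The distance between neighbors.** Let $P,Q$ be the laws of $(X,Y)$ under two indices that differ only at $j$, with $\omega_j=1$ for $P$. Revealing the pairing gives
$$H^2(P^{[M]},Q^{[M]})\le M\chi^2(P\|Q)\lesssim M\varepsilon^2t^{2d}. \tag{4}$$

For a second bound, take a smooth partition of unity $(\varphi_b)$ on the torus, with $\varphi_b$ supported in $E_b=x_b+[-\sigma/8,\sigma/8]^d$. Choose it so that $|\nabla\varphi_b|\lesssim1/\sigma$ and each point lies in at most $C_0=C_0(d)$ of the cubes $E_b$. Let $F_b=x_b+[\sigma/8,7\sigma/8]^d$, and let $\Pi_b$ be uniform on $E_b\times F_b$.

On $E_b\times F_b$ we have $y-x\in[0,\sigma]^d$, so $Q$ has density at least $\sigma^{-d}/2$ there. Choose $w_b$ so that $w_b\Pi_b$ has density $\sigma^{-d}/(2C_0)$ on this rectangle. Then $Q\ge\sum_bw_b\Pi_b$. Moreover $P=Q+\sum_bw_bh_b\Pi_b$, where
$$h_b(x,y)=2C_0\,\mathcal D(\varphi_b\zeta_j)\Big(x,\frac{y-x}\sigma\Big).$$
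By (3), $h_b$ is the mixed derivative of a smooth function supported in $E_b\times F_b$. Hence $(h_b)_X=(h_b)_Y=0$.

The function $\mathcal D(\varphi_b\zeta_j)=\varphi_b\psi_j-\sigma\,\partial_{x_1}\varphi_b\,\partial_{z_1}\zeta_j$ is $O(\varepsilon)$. It is supported in the part of cube $j$ where $x\in E_b$. Changing variables from $y$ to $z$ and using the bounded overlap, we get
$$\sum_b\|h_b\|_{\Pi_b}^2\lesssim\sigma^{-d}\varepsilon^2t^{2d}.$$
If this sum is at most $1/4$, apply Lemma 2.4 with $\alpha=0$. Otherwise use $H^2\le2$. In both cases,
$$H^2(P^{[M]},Q^{[M]})\lesssim\sigma^{-d}\varepsilon^2t^{2d}. \tag{5}$$

**The risk.** By (4) and (5), the squared Hellinger distance for $N$ batches is $\lesssim n\varepsilon^2t^{2d}\le c^2$. It is thus at most $1$ for small $c$.

Given $\hat g$, let $\hat\omega_j$ select the closer of $1$ and $1+\psi_j$ in $L^2$ on cube $j$. Each wrong coordinate contributes at least $\|\psi_j\|_2^2/4$ to $\|\hat g-g_\omega\|_2^2$. By Assouad's lemma, the risk is $\gtrsim m\varepsilon^2t^{2d}\asymp n^{-\beta/(\beta+d)}$. ∎

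## Appendix C. Proof of Theorem 4.1

The **swap** sends $(z,z')=((x,y),(x',y'))$ to $((x,y'),(x',y))$. It preserves $\Pi\otimes\Pi$.

Call $\phi\in L^2(P\otimes P)$ **null** if $\phi(z,z')=\phi(z',z)$ and $\mathbb E[\phi F]=0$ for every bounded swap-invariant $F$. For such $\phi$, let
$$t_\phi(z)=\mathbb E\,\phi(z,Z'),\qquad r_\phi(z,z')=t_\phi(z)+t_\phi(z')-\phi(z,z').$$
Write $L_0$ for the mean-zero functions in $L^2(P)$. Then $t_\phi\in L_0$ and $r_\phi\in L_0\otimes L_0$.

A $\mathcal B$-measurable function is swap-invariant in any two pairs. So for distinct $i,j,l$ and any $b\in L_0$,
$$\mathbb E[\phi(Z_i,Z_j)\mid\mathcal B]=0,\qquad\mathbb E[\phi(Z_i,Z_j)b(Z_l)\mid\mathcal B]=0. \tag{6}$$

**Step 1: The score equals $t_\phi$ for some null $\phi$.** If $P$ is diffuse, take
$$\phi=\frac{\dot k(x,y)+\dot k(x',y')-\dot k(x,y')-\dot k(x',y)}{k(z)k(z')}.$$
It is square-integrable because $k\ge\gamma$. It is null because its numerator is odd under the swap. Since $\dot k_X=\dot k_Y=0$, we have $t_\phi=\ell$.

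In the normal case, let $\Sigma$ be the covariance, let $\tau=1-|\rho|$, and let $n_\Gamma$ denote the density of $N(0,\Gamma)$. Use the coordinates $v=(z+z')/\sqrt2$ and $w=(z-z')/\sqrt2$, in which the swap only changes the sign of $w_2$. Take
$$\phi=\frac{2\,n_{2\Sigma-\tau I}(v)\;\partial_1\partial_2n_{\tau I}(w)}{n_\Sigma(v)\,n_\Sigma(w)}.$$
The numerator is even in $w$ and odd in $w_2$. Both $2\Sigma-\tau I$ and $\tau I$ lie strictly between $0$ and $2\Sigma$, so $\phi\in L^2(P\otimes P)$. Hence $\phi$ is null.

The $z$-marginal of the numerator has Fourier transform $-\xi_1\xi_2e^{-\xi^\top\Sigma\xi/2}$, which is that of $\partial_\rho n_\Sigma$. Hence $t_\phi=\ell$.

**Step 2: The functions $t_\phi$ span the non-additive part.** Let $\mathcal A\subset L_0$ be the closure of the bounded centered functions $u(x)+v(y)$. For such a function $a$, the sum $a(z)+a(z')$ is swap-invariant. So $t_\phi\perp\mathcal A$ for every null $\phi$.

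Conversely, let $g\in L_0$ be orthogonal to every $t_\phi$, and put
$$\Box=g(x,y)+g(x',y')-g(x,y')-g(x',y).$$
Let $E_n$ be the set where $k\ge1/n$ and $|g|\le n$ at all four points. Then $\phi=\mathbf 1_{E_n}\Box/(k(z)k(z'))$ is null, and
$$0=2\,\mathbb E[t_\phi g]=\tfrac12\int_{E_n}\Box^2\,d(\Pi\otimes\Pi).$$
Thus $\Box=0$ almost everywhere. By Fubini's theorem, $g=u(x)+v(y)$ for some measurable $u,v$.

Clip $u$ and $v$ to $[-n,n]$. The sum of the clipped functions is dominated by $|g|$ and converges to $g$. Hence $g\in\mathcal A$, and the $t_\phi$ are dense in $L_0\ominus\mathcal A$.

**Step 3: Conditioning on $\mathcal B$ acts as a projection in the limit.** For $r\in L_0\otimes L_0$, let
$$W_M(r)=\frac1M\sum_{i\ne j}r(Z_i,Z_j).$$
Then $\mathbb EW_M(r)^2\le2\|r\|^2$. For symmetric $r$, it equals $2(1-1/M)\|r\|^2$. Let $\mathsf A$ be the orthogonal projection onto $\mathcal A\otimes\mathcal A$. We claim that
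$$\mathbb E[W_M(r)\mid\mathcal B]-W_M(\mathsf Ar)\to0\quad\text{in }L^2. \tag{7}$$
These linear maps are uniformly bounded, and $W_M(b\otimes t)=W_M(t\otimes b)$. By Step 2, it therefore suffices to check two cases.

First let $r=a\otimes a'$, with $a,a'$ bounded, centered and additive. Then
$$W_M(r)=\frac1M\sum_ia(Z_i)\sum_ja'(Z_j)-\frac1M\sum_ia(Z_i)a'(Z_i).$$
The first term is $\mathcal B$-measurable, and the second tends to a constant in $L^2$. So (7) holds.

Next let $r=t_\phi\otimes b$ with $b\in L_0$, so that $\mathsf Ar=0$. Summing the second identity in (6) over distinct $i,j,l$ gives
$$2M(M-2)\,\mathbb E[W_M(r)\mid\mathcal B]=\mathbb E\Big[\sum_{i,j,l\text{ distinct}}r_\phi(Z_i,Z_j)b(Z_l)\,\Big|\,\mathcal B\Big].$$
Terms of the sum with different index sets are orthogonal, so its norm is $O(M^{3/2})$. Thus (7) holds again.

**Step 4: The limit.** Let $r=r_\phi$ for the kernel of Step 1. Summing the first identity in (6) over $i\ne j$ gives
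$$\mathbb E\Big[\sum_i\ell(Z_i)\,\Big|\,\mathcal B\Big]=\frac{M}{2(M-1)}\,\mathbb E[W_M(r)\mid\mathcal B].$$
By (7), $I_M\to\frac12\|\mathsf Ar\|^2$.

To compute this norm, take bounded centered $a=u+v$ and $a'=u'+v'$. The product $(a(z)+a(z'))(a'(z)+a'(z'))$ is swap-invariant, and hence orthogonal to $\phi$. Expanding it gives
$$\langle r,a\otimes a'\rangle=-\mathbb E[\phi\,a(Z)a'(Z')]=\mathbb E[\ell\,aa']=\langle\dot k,\,u\otimes v'+u'\otimes v\rangle_\Pi .$$
By continuity, the first and last expressions agree for all centered square-integrable $u,v,u',v'$.

The functions $e_i^\pm=(u_i\pm v_i)/\sqrt{2(1\pm s_i)}$ form an orthonormal basis of $\mathcal A$, or a Parseval frame if padding was used. Therefore
$$\frac12\|\mathsf Ar\|^2=\frac18\sum_{i,j}\sum_{\epsilon,\epsilon'=\pm1}\frac{(\epsilon'\dot k_{ij}+\epsilon\dot k_{ji})^2}{(1+\epsilon s_i)(1+\epsilon's_j)}=\sum_{i,j}\frac{\dot k_{ij}^2+s_is_j\dot k_{ij}\dot k_{ji}}{(1-s_i^2)(1-s_j^2)}.\qquad∎$$
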